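# A simpler proof of the cross-validation expansion in semivarying-coefficient models for cluster data

Claude

*Autonomous unpublished manuscript*

**Abstract** Sun, Li and Zhang (2012) expanded the leave-one-cluster-out cross-validation (CV) score of a correctly specified semivarying-coefficient model with random effects. We give a simpler, self-contained proof under weaker restrictions on the bandwidths. For fixed variance components the CV is a quadratic form, and one variance inequality controls it. Cauchy's integral formula then removes the effect of estimating these components. Besides the original conditions, we use the assumptions on the within-cluster designs made in the work that supplied the variance estimators, chiefly a second moment of the inverse Gram matrices. One further moment condition is used when the covariance matrix of the random effects is singular.

**Keywords** Cluster data · Cross-validation · Local linear modelling · Quadratic forms · Variance components

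## 1 Introduction

A varying-coefficient model for cluster data often contains coefficients that do not vary, and one would like the data to say which. Cross-validation (CV) is a common tool for this (see Xia et al. 2004; Zhang 2011), with whole clusters deleted so that the dependence within them is respected (Rice and Silverman 1991). Treating a constant as a function leaves the leading term of the CV unchanged, so the method has to be studied through a second-order expansion.

Sun et al. (2012), henceforth SLZ, obtained such an expansion for a model prompted by birth intervals in Bangladesh. Let $X_{ij}\in\mathbb R^p$ and $U_{ij}\in\mathbb R$ be individual-level covariates, $Z_i$ the cluster-level covariates, and $R_{ij}=(Z_i^{\rm T}\otimes X_{ij}^{\rm T},Z_i^{\rm T})^{\rm T}$. A working model splits the coordinates of $R_{ij}$ into two vectors $F_{ij}$ and $G_{ij}$. We call it *correct* if

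$$
y_{ij}=F_{ij}^{\rm T}\mathbf b+G_{ij}^{\rm T}\theta(U_{ij})+r_{ij},\qquad r_{ij}=X_{ij}^{\rm T}\mathbf e_i+\epsilon_{ij},\tag{1}
$$

for $j=1,\dots,n_i$ and $i=1,\dots,m$. Some components of $\theta(\cdot)$ may be constant. The clusters are independent, the $(X_{ij},U_{ij})$ are i.i.d., and the $(Z_i,X_{ij},U_{ij})$ have a common law. The $\mathbf e_i$ are i.i.d. with mean zero and covariance $\Sigma$, and the $\epsilon_{ij}$ are i.i.d. with mean zero and variance $\sigma^2>0$. These two families are independent of each other and of the covariates.

The main result of SLZ, their Theorem 3, expands the CV of the true model, and we know of no proof other than theirs. It compares each deleted fit with the full fit, estimates five multiple sums separately, and cancels two terms of the same order as the answer. It also relies on the root-$n$ theory of Sun et al. (2007) for the estimators of $\Sigma$ and $\sigma^2$.

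Our proof rests on two observations. First, when the variance components are fixed, the standardised prediction errors have the form $B+A\xi$, where $\xi$ is the standardised noise and $A$ has zero diagonal blocks. The cross term in the CV is therefore centred, and the two terms of the expansion are just $|B|^2$ and $\|A\|^2$. Second, the CV is holomorphic in the variance components. Cauchy's formula therefore transfers the expansion to the estimated components. When $\Sigma$ is nonsingular, this needs only consistency and stability under deletion, with no rate.

The first observation follows Li (1986) and Whittle (1960). The closest work is Xu and Huang (2012), who used it for leave-subject-out CV with penalised splines and predetermined weights. Shimizu (2024) computed the expectation of a leave-one-cluster-out CV for kernel regression. Passing from pointwise moments of a random holomorphic function to uniform bounds is also a known device (see Fill and Janson 2021; Stark and Dörnemann 2026), and so is the use of stability in CV (Bayle et al. 2020; Lei 2025). Our Lemma 2 uses the equivalent kernel (Fan and Gijbels 1996) and the truncation of Mack and Silverman (1982). What we add is a combination of these ideas that handles the $m$ different deleted estimators of the variance components at once.

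The conditions listed by SLZ omit the invertibility of the within-cluster Gram matrices, without which their estimators are undefined. We restore the corresponding assumption of Sun et al. (2007), and for singular $\Sigma$ we add one moment condition. Remark 2 gives the details.

## 2 Estimation procedure

We recall the procedure of SLZ. Let $n=\sum_i n_i$. The letters $a,c$ index observations, $i,k$ index clusters, and $a\in i$ means that $a$ belongs to cluster $i$. Stacking the observations gives $Y=F\mathbf b+\Phi+\mathbf r$, where $\Phi_a=G_a^{\rm T}\theta(U_a)$. A subscript $i$ selects the rows of cluster $i$, and $\mathbf x_i=(X_{i1},\dots,X_{in_i})^{\rm T}$. A superscript $(i)$ means that cluster $i$ is deleted from the fit, and $(0)$, usually omitted, means that nothing is deleted.

For a kernel $K$ and a bandwidth $t$, put $w_{ac}=(U_c-U_a)/t$ and $\tilde G_{ac}=(1,w_{ac})^{\rm T}\otimes G_c$. The local linear smoother is the $n\times n$ matrix $S_t^{(i)}$ with entries

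$$
\frac{1\{c\notin i\}}{nt}K(w_{ac})\,(G_a^{\rm T},0)\,(M_a^{(i)})^{-1}\tilde G_{ac},\qquad
M_a^{(i)}=\frac1{nt}\sum_{c\notin i}K(w_{ac})\tilde G_{ac}\tilde G_{ac}^{\rm T}.
$$

### 2.1 Estimation of the variance components

Let $\hat{\mathbf r}$ be the residuals of the local linear fit with bandwidth $h$ and with $R$ in place of $G$. With $\mathbf x_k^+=(\mathbf x_k^{\rm T}\mathbf x_k)^{-1}\mathbf x_k^{\rm T}$, set

$$
\hat\sigma^2=\frac1{n-mp}\sum_k|(I-\mathbf x_k\mathbf x_k^+)\hat{\mathbf r}_k|^2,\qquad
\hat\Sigma=\frac1m\sum_k\big\{\mathbf x_k^+\hat{\mathbf r}_k\hat{\mathbf r}_k^{\rm T}\mathbf x_k^{+\rm T}-\hat\sigma^2(\mathbf x_k^{\rm T}\mathbf x_k)^{-1}\big\}.
$$

Let $\phi$ list $\sigma^2$ and the distinct entries of $\Sigma$, and let $\hat\phi$ be its estimator. Write $\Lambda(z)$ for the block diagonal matrix with blocks $\mathbf x_i\Sigma\mathbf x_i^{\rm T}+\sigma^2I$, evaluated with $z$ in place of $\phi$. Put $\Lambda_0=\Lambda(\phi)$.

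### 2.2 Estimation of the coefficients

With $\hat Q=(I-S_h)F$, the profile estimator (Fan and Huang 2005) is $\hat{\mathbf b}=\tilde{\mathbf b}(\hat\phi)$, where

$$
\tilde{\mathbf b}(z)=\{\hat Q^{\rm T}\Lambda(z)^{-1}\hat Q\}^{-1}\hat Q^{\rm T}\Lambda(z)^{-1}(I-S_h)Y .
$$

Finally, $\hat\theta$ is the local linear estimator computed from $Y-F\hat{\mathbf b}$ with a second bandwidth $h_1$.

## 3 Model selection

The whole of Sect. 2 is repeated without cluster $i$. For $a\in i$, let $r_a^*=y_a-F_a^{\rm T}\hat{\mathbf b}^{(i)}-G_a^{\rm T}\hat\theta^{(i)}(U_a)$. Working models are compared through

$$
{\rm CV}=m^{-1}\sum_{i=1}^m\mathbf r_i^{*\rm T}\Lambda_i^{-1}\mathbf r_i^*,\qquad
\Lambda_i=\mathbf x_i\hat\Sigma^{(i)}\mathbf x_i^{\rm T}+\hat\sigma^{2(i)}I .
$$

## 4 Asymptotic properties

Let $\mu_2=\int w^2K(w)\,dw$ and $\nu_0=\int K(w)^2dw$. The conditions, and the remaining constants, which are those of SLZ, are given in the Appendix.

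**Theorem 1** *Assume (C1)–(C7), and also (C8) if $\Sigma$ is singular. If the working model is correct and $h^4=o\{h_1^4+(nh_1)^{-1}\}$, then all the $\Lambda_i$ are positive definite with probability tending to one, and*

$$
{\rm CV}=\frac1m\sum_{i=1}^m\mathbf r_i^{\rm T}\Lambda_i^{-1}\mathbf r_i+\frac14\mu_2^2h_1^4\pi_1+\frac{\nu_0}{mh_1}(\sigma^2\lambda_1+\lambda_2)+o_P\Big(h_1^4+\frac1{mh_1}\Big).
$$

*Remark 1* This is the expansion in Theorem 3 of SLZ. They require $n^{1/2}h_1^3\to0$, $h/h_1\to0$ and $(nh_1)^{1/2}h^2\to0$. The first is not needed, and either of the others implies our bandwidth condition. Their Theorem 4 is also a case of Theorem 1, because a model that treats a constant as a function is correct. The additional coordinate of $G$ changes $\lambda_1$ and $\lambda_2$ and leaves $\pi_1$ unchanged.

*Remark 2* Some condition like (C7) is unavoidable. The conditions of SLZ allow $Z_i=1$ with $X_{ij}$ uniform on $\{-1,0,1\}$, and then $\hat\Sigma$ is undefined with probability tending to one. Condition (C7) is part of the assumptions of Sun et al. (2007, Sect. 3, finiteness of $c_1$ and $\Delta_2$), from whom SLZ take their Lemma 2. Condition (C8) is ours. It follows from the other conditions when $X_{ij}$ is bounded, so it is a restriction only when $\Sigma$ is singular and $X_{ij}$ is unbounded. We do not know whether it can be dropped in that case.

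The same lemmas give the limit law in Theorem 1 of SLZ, which is not used in the proof of our Theorem 1. We do not treat their Theorems 2 and 5.

**Theorem 2** *Assume (1) and (C1)–(C7), and also (C8) if $\Sigma$ is singular. Suppose that clusters of equal size are identically distributed, that the limits $\Pi_1,\Pi_2,\tilde\Gamma$ in the Appendix exist, and that $nh^4\to0$. Then*

$$
n^{1/2}(\hat{\mathbf b}-\mathbf b)\xrightarrow{D}N(0,\ \Pi_1^{-1}+\Pi_1^{-1}\Pi_2\Pi_1^{-1}).
$$

## Appendix

### Conditions

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms. Conditions (C1)–(C6) are taken from conditions (1)–(6) and (8) of SLZ, with the support of $U$ understood to be an interval.

- **(C1)** The kernel $K$ is a bounded symmetric density of compact support.
- **(C2)** $E\epsilon_{11}^4$, $E|\mathbf e_1|^4$, $E|X_{11}|^{4+2s}$ and $E|R_{11}|^{4+2s}$ are finite for some $s>0$.
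- **(C3)** $U_{11}$ has a density $f$, supported on a compact interval $\mathcal U$, and continuous and positive there.
- **(C4)** $\theta''$ is continuous on $\mathcal U$.
- **(C5)** $E(R_{11}R_{11}^{\rm T}\mid U_{11}=u)$ and $E(X_{11}^{\rm T}\Sigma X_{11}R_{11}R_{11}^{\rm T}\mid U_{11}=u)$ are continuous on $\mathcal U$, and the first is positive definite.
- **(C6)** The $n_i$ are bounded, $h,h_1\to0$, $nh^2\to\infty$, $nh_1^2\to\infty$ and $nh^8\to0$.
- **(C7)** $n/(n-mp)$ is bounded, and $\sup_iE\kappa_i^2<\infty$, where $\kappa_i=1+\|(\mathbf x_i^{\rm T}\mathbf x_i)^{-1}\|$.
- **(C8)** $\sup_iE(\kappa_i\|\Lambda_{0i}\|\,\|R_i\|^2)<\infty$.

**Notation in Theorem 1** Let $\Omega_1(u)$ and $\Omega_2(u)$ be the conditional expectations of $G_aG_a^{\rm T}$ and $X_a^{\rm T}\Sigma X_aG_aG_a^{\rm T}$ given $U_a=u$. With $\gamma_a=G_a^{\rm T}\theta''(U_a)$, put $\pi_1=m^{-1}E(\gamma^{\rm T}\Lambda_0^{-1}\gamma)$, which is positive unless $\theta''\equiv0$. For $l=1,2$, put

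$$
\lambda_l=\frac1n\sum_aE\Big\{\frac{[\Lambda_0^{-1}]_{aa}}{f(U_a)}\,G_a^{\rm T}(\Omega_1^{-1}\Omega_l\Omega_1^{-1})(U_a)\,G_a\Big\}.
$$

**Notation in Theorem 2** Let $\Omega_3(u)=E(G_aF_a^{\rm T}\mid U_a=u)$. Let $Q$ have rows $Q_a^{\rm T}=F_a^{\rm T}-G_a^{\rm T}(\Omega_1^{-1}\Omega_3)(U_a)$, and let $J=\Lambda_0^{-1}Q$ have rows $J_a^{\rm T}$. Put $\tilde\Gamma(u)=\lim n^{-1}\sum_aE(G_aJ_a^{\rm T}\mid U_a=u)$, and let $\Gamma$ have rows $G_a^{\rm T}(\Omega_1^{-1}\tilde\Gamma)(U_a)$. Then $\Pi_1=\lim n^{-1}E(Q^{\rm T}\Lambda_0^{-1}Q)$ and $\Pi_2=\lim n^{-1}E(\Gamma^{\rm T}\Lambda_0\Gamma)$.

### Proofs

Let $\mathcal D$ denote all the covariates and $E_{\mathcal D}$ the expectation given $\mathcal D$. By Markov's inequality, an $O_P$ or $o_P$ bound on the conditional mean of a nonnegative variable holds for the variable itself. The letter $C$ denotes constants, and $t$ is either bandwidth. After rescaling, $K$ vanishes outside $[-1,1]$. For $a\in i$, put $g_a=|R_a|$, $\bar g_a=\|R_i\|$, $\kappa_a=\kappa_i$, $\sigma_a^2=[\Lambda_0]_{aa}$ and $\zeta_a=g_a^2\sigma_a^2$. The conditions give

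$$
\max_a\bar g_a^2=o_P(n^{1/2})=o_P(nt),\qquad E(\zeta_a\mid U_a)\le C,\qquad \sigma^2I\le\Lambda_0\le C\,{\rm diag}(\sigma_a^2).\tag{2}
$$

Define

$$
1_{ac}=1\{|U_a-U_c|\le t\},\qquad \mathcal E_{ac}=\frac{g_ag_c1_{ac}}{nt},\qquad v_a=\frac1{nt}\sum_c\zeta_c1_{ac}.
$$

Suppose that $\omega_a\ge0$ depends only on the covariates of the cluster of $a$. Taking expectations of the terms with $a$ and $c$ in different clusters shows that

$$
\sum_a\omega_av_a=O_P\Big(\sum_aE\omega_a\Big)+\frac1{nt}\sum_i\sum_{a,c\in i}\omega_a\zeta_c .\tag{3}
$$

By (2), the last term is $o_P(n)$ if $\omega_a\le C\bar g_a^2$.

For a quantity $\vartheta$ with deleted versions $\vartheta^{(1)},\dots,\vartheta^{(m)}$, we use the norm

$$
[\![\vartheta]\!]^2=|\vartheta^{(0)}|^2+\sum_{i=1}^m|\vartheta^{(i)}-\vartheta^{(0)}|^2 .
$$

Clearly $\max_i|\vartheta^{(i)}|\le\sqrt2\,[\![\vartheta]\!]$, and hence $[\![\vartheta\vartheta']\!]\le C[\![\vartheta]\!][\![\vartheta']\!]$ for products and inner products.

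**Lemma 1** *Let $\xi=\Lambda_0^{-1/2}\mathbf r$. For every complex $n\times n$ matrix $H$ determined by $\mathcal D$,*

$$
E_{\mathcal D}|\xi^{\rm T}H\xi-{\rm tr}H|^2\le C\|H\|^2 .
$$

*Proof* Given $\mathcal D$, the $\xi_i$ are independent, with mean zero and identity covariance. Their fourth moments are bounded, because $\mathbf e_i$ lies in the range of $\Sigma$ and both $\Lambda_{0i}^{-1/2}\mathbf x_i\Sigma^{1/2}$ and $\sigma\Lambda_{0i}^{-1/2}$ are contractions. The centred form is the sum of the uncorrelated terms $\xi_i^{\rm T}H_{ii}\xi_i-{\rm tr}H_{ii}$ and $\xi_i^{\rm T}(H_{ik}+H_{ki}^{\rm T})\xi_k$, $i<k$. Add their variances. □

The next lemma holds all the kernel estimates that we need. Write $S^{(i)}=S_t^{(i)}$ and

$$
\beta^{(i)}=(S^{(i)}-I)\Phi,\qquad S^*_{ac}=\frac{K(w_{ac})\,G_a^{\rm T}\Omega_1(U_a)^{-1}G_c}{ntf(U_a)} .
$$

Let $\partial_a$ indicate that $U_a$ is within $t$ of an endpoint of $\mathcal U$.

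**Lemma 2** *There is a function $\varepsilon=o_P(1)$ of $\mathcal D$ such that, with $\varepsilon_a=\varepsilon+C\partial_a$, the following hold for all $a,c,i$ with probability tending to one.*

(a) $\sum_c(1+g_c^2)1_{ac}\le Cnt$.

(b) $[\![S_{ac}]\!]\le C\mathcal E_{ac}$ *and* $[\![\beta_a]\!]\le Ct^2g_a$.

(c) $|S^{(i)}_{ac}-S^*_{ac}|\le\varepsilon_a\mathcal E_{ac}$ *for* $c\notin i$, *and*

$$
|\beta_a^{(i)}-\tfrac12\mu_2t^2\gamma_a|\le\varepsilon_at^2g_a,\qquad |[(I-S^{(i)})F]_a-Q_a^{\rm T}|\le\varepsilon_ag_a .
$$

*Proof* Let $\psi$ be bounded and vanish outside $[-1,1]$, and let $\omega_c$ be $1$ or a fixed entry of $R_cR_c^{\rm T}$. We claim that, uniformly in $a$ and $i$,

$$
\frac1{nt}\sum_{c\notin i}\psi(w_{ac})\omega_c=f(U_a)E(\omega_a\mid U_a)\int_{U_a+tw\in\mathcal U}\psi(w)\,dw+o_P(1).\tag{4}
$$

Put $D=n^{1/(2+s)}$, so that $D/(nt)\le n^{-s/(4+2s)}$ for large $n$. With probability tending to one, $\max_c|\omega_c|\le D$. We may therefore truncate $\omega_c$ at $D$ and, since one cluster then contributes $o(1)$, take $i$ to be the cluster of $a$. Truncation changes the mean given $U_a$ by at most $Ct^{-1}D^{-1-s}\le C/(tn^{1/2})\to0$. Given $U_a$, the cluster sums are independent, and both their sizes and their total variance are at most $CD/(nt)$. By Bernstein's inequality, a deviation of any fixed size has probability at most $2\exp\{-C^{-1}n^{s/(4+2s)}\}$. A union bound over $a$ and uniform continuity give (4).

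Part (a) is a case of (4). The range of integration in (4) contains $[0,1]$ or $[-1,0]$, so (C1) and (C5) give $\|(M_a^{(i)})^{-1}\|\le C$. Consequently,

$$
\sum_i\|(M_a^{(i)})^{-1}-(M_a^{(0)})^{-1}\|\le C\sum_i\|M_a^{(0)}-M_a^{(i)}\|\le \frac C{nt}\sum_cg_c^21_{ac}\le C .
$$

This proves the first bound in (b). Local linear fits reproduce linear functions, so

$$
\beta_a^{(i)}=\sum_cS^{(i)}_{ac}G_c^{\rm T}\big\{\tfrac12t^2w_{ac}^2\theta''(U_a)+o(t^2)\big\},
$$

where the Taylor remainder is uniform and does not depend on $i$. With (a), this proves the second bound.

When $\partial_a=0$, (4) gives $M_a^{(i)}={\rm diag}(1,\mu_2)\otimes(f\Omega_1)(U_a)+o_P(1)$. Substituting this, and applying (4) to the sums in $\beta_a^{(i)}$ and $[S^{(i)}F]_a$, proves (c). When $\partial_a=1$, (c) follows from (a) and (b). □

From now on we work on the event of Lemma 2. Let $T$ be the matrix whose rows in cluster $i$ are those of $S_{h_1}^{(i)}$. Its diagonal blocks vanish. Put

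$$
B=\Lambda_0^{-1/2}(T-I)\Phi,\qquad A=\Lambda_0^{-1/2}T\Lambda_0^{1/2}.
$$

**Lemma 3** *We have $\|A\|_{\rm op}^2=o_P(h_1^{-1})$ and*

$$
|B|^2=\tfrac14\mu_2^2mh_1^4\pi_1+o_P(nh_1^4),\qquad h_1\|A\|^2=\nu_0(\sigma^2\lambda_1+\lambda_2)+o_P(1).
$$

*Proof* Take $t=h_1$. The formula for $B$ follows from Lemma 2(c), since $\sum_a\varepsilon_a^2g_a^2=o_P(n)$ and, by Chebyshev's inequality, $\gamma^{\rm T}\Lambda_0^{-1}\gamma=m\pi_1+o_P(n)$.

Choose $L\to\infty$ so slowly that $L^2t\to0$ and $L^4/(nt^2)\to0$. Let $T^*_{ac}=S^*_{ac}$ if $a$ and $c$ lie in different clusters and $\zeta_a,\zeta_c\le L$, and let $T^*_{ac}=0$ otherwise. Put $A^*=\Lambda_0^{-1/2}T^*\Lambda_0^{1/2}$. If $a$ and $c$ lie in different clusters and $\chi$ is an indicator depending only on observation $a$, then (2) gives

$$
E(\chi\,\mathcal E_{ac}^2\sigma_c^2)\le CE(\chi\zeta_a)/(n^2t),\tag{5}
$$

and likewise if $\chi$ depends only on observation $c$. Apply this with $\chi=1$, $\partial_a$, $1\{\zeta_a>L\}$ and $1\{\zeta_c>L\}$. By Lemma 2(c),

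$$
\|A-A^*\|^2\le C\sum_{a,c}(T_{ac}-T^*_{ac})^2\sigma_c^2=o_P(t^{-1}).
$$

It thus suffices to study $A^*$.

We have $|T^*_{ac}|\sigma_c\le CL1_{ac}/(nt)$. By Lemma 2(a), the row and column sums of these numbers are at most $CL$. Hence $\|A^*\|_{\rm op}\le CL=o(t^{-1/2})$.

Next, $t\|A^*\|^2=\sum_{i\ne k}t\|A^*_{ik}\|^2$. Each summand depends on two clusters and is at most $CL^2/(n^2t)$. Only $O(n^3)$ pairs of summands share a cluster, so the variance is $O\{L^4/(nt^2)\}=o(1)$.

It remains to find the mean. If the block $T^*_{ik}$ has at most one nonzero entry, then

$$
\|A^*_{ik}\|^2=\sum_{a\in i,\,c\in k}[\Lambda_0^{-1}]_{aa}T^{*2}_{ac}\sigma_c^2 .
$$

A block has two nonzero entries with probability $O(t^2)$, so using this formula for every block changes the mean by $O(L^2t)$. By (5), we may also replace $T^*_{ac}$ by $S^*_{ac}$ at a cost $o(1)$. Given the cluster of $a$, the mean of $n^2t\,S^{*2}_{ac}\sigma_c^2$ is

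$$
f(U_a)^{-2}G_a^{\rm T}\Omega_1(U_a)^{-1}\Big[\int K(w)^2\{f(\sigma^2\Omega_1+\Omega_2)\}(U_a+tw)\,dw\Big]\Omega_1(U_a)^{-1}G_a .
$$

Multiply by $[\Lambda_0^{-1}]_{aa}\le\sigma^{-2}$, sum over $a$ and $c$, and use dominated convergence. □

We now allow $z$ to be complex. Put $\tau=1+\max_i\|\mathbf x_i^{\rm T}\Lambda_{0i}^{-1}\mathbf x_i\|$. If $\Sigma$ is nonsingular, then $\mathbf x_i^{\rm T}\Lambda_{0i}^{-1}\mathbf x_i\le\Sigma^{-1}$, so $\tau\le C$. In all cases $\tau=o_P(n^{1/2})$ by (C2). Let $\mathcal P$ be the closed polydisc with centre $\phi$ and radius $\rho=c_0/\tau$. Since

$$
\|\Lambda_0^{-1/2}\Lambda(z)\Lambda_0^{-1/2}-I\|_{\rm op}\le C\tau|z-\phi|,
$$

we can fix the constant $c_0>0$ so that $W(z)=\Lambda_0^{1/2}\Lambda(z)^{-1}\Lambda_0^{1/2}$ is holomorphic near $\mathcal P$ and $\|W(z)-I\|_{\rm op}\le1/2$ on $\mathcal P$.

**Lemma 4** *With probability tending to one, all the $\tilde{\mathbf b}^{(i)}(z)$ are holomorphic near $\mathcal P$. Moreover,*

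$$
\max_{0\le i\le m}\ \sup_{z\in\mathcal P}E_{\mathcal D}|\tilde{\mathbf b}^{(i)}(z)-\mathbf b|^2=O_P(h^4+n^{-1}).
$$

*Proof* Take $t=h$. Let $\tilde Q$ be $\Lambda_0^{-1/2}(I-S^{(i)})F$ with the rows of cluster $i$ set to zero. Then

$$
\tilde{\mathbf b}^{(i)}(z)-\mathbf b=(\tilde Q^{\rm T}W\tilde Q)^{-1}\tilde Q^{\rm T}W\Lambda_0^{-1/2}(\mathbf r-\beta^{(i)}-S^{(i)}\mathbf r).\tag{6}
$$

By Lemma 2(c) and Chebyshev's inequality, $\tilde Q^{\rm T}\tilde Q=E(Q^{\rm T}\Lambda_0^{-1}Q)+o_P(n)$ uniformly in $i$. For unit vectors $\mathbf u$, the Cauchy–Schwarz inequality and (C5) give

$$
E(\mathbf u^{\rm T}Q_k^{\rm T}\Lambda_{0k}^{-1}Q_k\mathbf u)\ge(E|\mathbf u^{\rm T}Q_{11}|)^2/E\,{\rm tr}\Lambda_{0k}\ge C^{-1}.
$$

As $\|W-I\|_{\rm op}\le1/2$, the inverse in (6) exists and has norm at most $C/n$, with probability tending to one.

Let $\alpha^{\rm T}$ be a row of $\tilde Q^{\rm T}W\Lambda_0^{-1/2}$, so that $|\alpha_a|\le C\bar g_a$. Then $E_{\mathcal D}|\alpha^{\rm T}\mathbf r|^2\le C\|\tilde Q\|^2=O_P(n)$ and $|\alpha^{\rm T}\beta^{(i)}|\le Ch^2\sum_a\bar g_a^2=O_P(nh^2)$. For any vector $\alpha$ and matrix $H$ determined by $\mathcal D$ with $|H_{ac}|\le C\mathcal E_{ac}$, the Cauchy–Schwarz inequality and Lemma 2(a) give

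$$
E_{\mathcal D}|\alpha^{\rm T}H\mathbf r|^2\le\frac C{(nh)^2}\sum_c\zeta_c\Big(\sum_a|\alpha_a|g_a1_{ac}\Big)^2\le C\sum_a|\alpha_a|^2v_a .\tag{7}
$$

For our $\alpha$ and $H=S^{(i)}$, this is $O_P(n)$ by (3). None of these bounds depends on $i$ or $z$. □

**Lemma 5** *Let $\eta=[\![\hat\phi-\phi]\!]$. Then $\tau\eta=o_P(1)$.*

*Proof* Use Lemma 2 with $t=h$ and $G=R$. Let $\delta^{(i)}=\hat{\mathbf r}^{(i)}-\mathbf r=-\beta^{(i)}-S^{(i)}\mathbf r$, where the rows in cluster $i$ are set to zero. Doing so preserves Lemma 2(b), so

$$
E_{\mathcal D}[\![(\kappa_a^{1/2}\delta_a)_a]\!]^2\le CV,\qquad V=\sum_a\kappa_ag_a^2\Big(h^4+\frac{v_a}{nh}\Big).
$$

Since $v_a/(nh)\le(nh)^{-2}\sum_c\zeta_c=o_P(1)$ and $E\kappa_ag_a^2\le C$, we have $V=o_P(n)$.

Consider $\hat\sigma^2-\sigma^2$ and the entries of $\hat\Sigma-\Sigma+(\hat\sigma^2-\sigma^2)m^{-1}\sum_k(\mathbf x_k^{\rm T}\mathbf x_k)^{-1}$. Each of them, computed without cluster $i$, is a divisor of order $n$ divided into

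$$
\sum_{k\ne i}\{\mathbf r_k^{\rm T}P_k\mathbf r_k-{\rm tr}(P_k\Lambda_{0k})\}+2\mathbf r^{\rm T}P\delta^{(i)}+\delta^{(i)\rm T}P\delta^{(i)}.\tag{8}
$$

Here $P={\rm diag}(P_k)$, and $P_k$ is either $I-\mathbf x_k\mathbf x_k^+$ or $\mathbf x_k^{+\rm T}H\mathbf x_k^+$ for a fixed symmetric $H$. As $\mathbf x_k^+\Lambda_{0k}\mathbf x_k^{+\rm T}=\Sigma+\sigma^2(\mathbf x_k^{\rm T}\mathbf x_k)^{-1}$, the norms of $P_k$, $\Lambda_{0k}^{1/2}P_k$ and $\Lambda_{0k}^{1/2}P_k\Lambda_{0k}^{1/2}$ are at most $C\kappa_k$.

By Lemma 1 and the Cauchy–Schwarz inequality, the three terms in (8) have $[\![\cdot]\!]$-norms $O_P(n^{1/2})$, $O_P\{(nV)^{1/2}\}$ and $O_P(V)$. The reciprocal divisors have norm $O(n^{-1})$, and the average of the $(\mathbf x_k^{\rm T}\mathbf x_k)^{-1}$ has norm $O_P(1)$. The product rule gives $\eta=o_P(1)$. This proves the lemma when $\Sigma$ is nonsingular.

For singular $\Sigma$, (C8) and (3) give $V=O_P(nh^4+h^{-1})=o_P(n^{1/2})$. Applying Lemma 1 to the middle term of (8), we get

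$$
E_{\mathcal D}[\![\mathbf r^{\rm T}P\delta]\!]^2\le CV\max_k\kappa_k+C[\![{\rm tr}(\Lambda_0PS)]\!]^2 .
$$

Here $\max_k\kappa_k=O_P(n^{1/2})$. Only the diagonal blocks of $S$ enter the trace, so its norm is at most $C(nh)^{-1}\sum_k\kappa_k\|\Lambda_{0k}\|\|R_k\|^2=O_P(h^{-1})=o_P(n^{1/2})$. Thus $\eta=O_P(n^{-1/2})$, while $\tau=o_P(n^{1/2})$. □

**Lemma 6** *Let $\ell_1,\dots,\ell_m$ be holomorphic near $\mathcal P$. Let $\mathbb T$ be the torus on which every coordinate of $z-\phi$ has modulus $\rho$, with the uniform probability measure. If $\eta\le\rho/3$, then*

$$
\Big|\sum_i\ell_i(\hat\phi^{(i)})-\sum_i\ell_i(\phi)\Big|\le\frac{C\eta}\rho\int_{\mathbb T}\Big\{\Big|\sum_i\ell_i\Big|+\Big(\sum_i|\ell_i|^2\Big)^{1/2}\Big\}.
$$

*Proof* All the $\hat\phi^{(i)}$ lie in the concentric polydisc of radius $\rho/2$. There Cauchy's formula reads $\ell_i(z)=\int_{\mathbb T}\mathcal K_z\ell_i$, with $\mathcal K_z(z')=\prod_l(z_l'-\phi_l)/(z_l'-z_l)$. This kernel is $C/\rho$-Lipschitz in $z$. The difference in the lemma is the integral of

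$$
(\mathcal K_{\hat\phi}-\mathcal K_\phi)\sum_i\ell_i+\sum_i(\mathcal K_{\hat\phi^{(i)}}-\mathcal K_{\hat\phi})\ell_i .
$$

Apply the Cauchy–Schwarz inequality to the last sum. □

**Proof of Theorem 1** Put $N=nh_1^4+h_1^{-1}$, which tends to infinity. For $z\in\mathcal P$, define

$$
d(z)=B+A\xi+\Delta(z),\qquad\Delta_i(z)=\Lambda_{0i}^{-1/2}[(I-T)F]_i\{\tilde{\mathbf b}^{(i)}(z)-\mathbf b\},
$$

and let $\ell_i(z)=d_i^{\rm T}W_id_i-2\xi_i^{\rm T}W_id_i$, where $W_i$ is the $i$th block of $W(z)$. By Lemma 5, $\eta\le\rho/3$ with probability tending to one. On that event every $\hat\phi^{(i)}$ lies in $\mathcal P$, so $\Lambda_i$ is positive definite. The definitions give $\Lambda_{0i}^{-1/2}\mathbf r_i^*=\xi_i-d_i(\hat\phi^{(i)})$, and hence the exact identity

$$
m\,{\rm CV}-\sum_i\mathbf r_i^{\rm T}\Lambda_i^{-1}\mathbf r_i=\sum_i\ell_i(\hat\phi^{(i)}).\tag{9}
$$

By Lemmas 2–4 and the bandwidth condition, uniformly in $z\in\mathcal P$,

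$$
E_{\mathcal D}|\Delta(z)|^2=O_P(nh^4+1)=o_P(N),\qquad E_{\mathcal D}|d(z)|^2=O_P(N).\tag{10}
$$

For fixed $z$, the vector $d_i(z)$ is affine in $\xi$ and does not involve $\xi_i$. Thus $Wd=B'+A'\xi$ with ${\rm tr}A'=0$, and $E_{\mathcal D}|Wd|^2=|B'|^2+\|A'\|^2$. Lemma 1 and independence give

$$
E_{\mathcal D}|\xi^{\rm T}Wd|^2+E_{\mathcal D}\sum_i|\xi_i|^2|d_i|^2\le CE_{\mathcal D}|d|^2=O_P(N).\tag{11}
$$

The integrand in Lemma 6 is at most $C|d|^2+2|\xi^{\rm T}Wd|+C(\sum_i|\xi_i|^2|d_i|^2)^{1/2}$. By (10), (11) and Fubini's theorem, its integral is $O_P(N)$. Since $\eta/\rho=o_P(1)$, the right side of (9) equals $\sum_i\ell_i(\phi)+o_P(N)$.

At $z=\phi$ we have $W=I$, so (10) and (11) give

$$
\sum_i\ell_i(\phi)=|d(\phi)|^2-2\xi^{\rm T}d(\phi)=|B+A\xi|^2+o_P(N).
$$

The conditional mean of $|B+A\xi|^2$ is $|B|^2+\|A\|^2$. By Lemmas 1 and 3, its conditional variance is at most

$$
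C(|A^{\rm T}B|^2+\|A^{\rm T}A\|^2)\le C\|A\|_{\rm op}^2(|B|^2+\|A\|^2)=o_P(N^2).
$$

So (9) equals $|B|^2+\|A\|^2+o_P(N)$. Insert the values from Lemma 3 and divide by $m$. □

**Proof of Theorem 2** Take $t=h$. The proof of Lemma 6 applies also to a single function evaluated at $\hat\phi$. Applied to each coordinate of $n^{1/2}\{\tilde{\mathbf b}(z)-\mathbf b\}$, it shows, with Lemmas 4 and 5, that $\hat{\mathbf b}=\tilde{\mathbf b}(\phi)+o_P(n^{-1/2})$. By (6) and $nh^4\to0$,

$$
n^{1/2}(\hat{\mathbf b}-\mathbf b)=\{\Pi_1+o_P(1)\}^{-1}n^{-1/2}\hat Q^{\rm T}\Lambda_0^{-1}(I-S)\mathbf r+o_P(1).
$$

Replace $\hat Q$ by $Q$, then $S$ by $S^*$, and then delete the diagonal blocks of $S^*$. By Lemma 2(c), (7), (3) and (2), each step changes $\hat Q^{\rm T}\Lambda_0^{-1}(I-S)\mathbf r$ by a term of conditional second moment $o_P(n)$. We are left with

$$
J^{\rm T}\mathbf r-\sum_c\hat\Gamma_c(U_c)^{\rm T}G_cr_c,\qquad\hat\Gamma_c(u)=\frac1{nh}\sum_aK\Big(\frac{U_a-u}h\Big)\frac{\Omega_1(U_a)^{-1}G_aJ_a^{\rm T}}{f(U_a)},
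$$

where $a$ runs over the clusters other than that of $c$.

The averages defining $\tilde\Gamma$ are convex combinations of finitely many square integrable functions, so they converge in $L^2(\mathcal U)$. Convolution with the rescaled kernel is an approximate identity in $L^2$, so $E\hat\Gamma_c\to\Omega_1^{-1}\tilde\Gamma$ in $L^2(\mathcal U)$. The integrated variance of $\hat\Gamma_c$ is $O\{(nh)^{-1}\}$. Both statements are uniform in $c$. As $\hat\Gamma_c$ is independent of the cluster of $c$, (2) gives

$$
E\sum_c\zeta_c\|(\hat\Gamma_c-\Omega_1^{-1}\tilde\Gamma)(U_c)\|^2=o(n).
$$

The score is therefore $\sum_i(J_i-\Gamma_i)^{\rm T}\mathbf r_i+o_P(n^{1/2})$. Its summands are independent and centred, with finitely many laws, each of finite variance. Since $E(Q_aG_a^{\rm T}\mid U_a)=0$, the covariance matrix of the sum is $n\{\Pi_1+\Pi_2+o(1)\}$. The central limit theorem completes the proof. □
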